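# A Short Proof of the Approximation Guarantees for Dynamic Assortment Optimization under Rank-Based Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aouad, Levi and Segev (2019) proved that capacitated dynamic assortment planning under general rank-based choice can be approximated within factor $(e-1)/(4e-2)\approx 0.193$, when prices are uniform and the number of customers has an increasing failure rate. They deduced a logarithmic guarantee for non-uniform prices. We give a short, self-contained proof of both results. Inventory is chosen by Phragmén's sequential voting rule, in which preference lists earn money and spend it on units of stock. Counting this money bounds the resulting sales from below and the optimal sales from above. The proof needs no linear programming, submodular maximization, rounding, or failure-rate assumption. Under uniform prices, it shows that a single inventory vector attains the ratio $1-e^{-1/2}\approx 0.393$ for every demand distribution. One more paragraph raises this ratio to $0.432$.

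**Keywords:** Assortment Planning, Stock-Out Substitution, Approximation Algorithms, Phragmén's Rule.

## 1 Introduction

A retailer with room for a limited number of units must divide this room among products before seeing any demand. Customers then arrive one by one, and each takes her favorite among the products still on the shelf. Since every purchase can change the options of later customers, expected sales are a complicated function of the initial inventory. When customers are described by ranked preference lists, this function need not even be submodular.

The main result of Aouad, Levi and Segev (2019) is that the problem nevertheless admits provable guarantees for arbitrary distributions over preference lists. Assuming that the number of customers has an increasing failure rate (IFR), they obtain the ratio $(e-1)/(4e-2)$ under uniform prices (their Theorem 2.1). From it, they derive an $O(\log(p_{\max}/p_{\min}))$-approximation under general prices (their Theorem 2.2). The purpose of this paper is to prove these statements by an elementary counting argument.

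**Directly-related work.** The original proof selects products by a maximum coverage algorithm and then optimizes a newsvendor lower bound. Its analysis enlarges the capacity, rounds a proportional allocation, separates frequent products from rare ones, applies two lemmas on IFR distributions, and scales the capacity back.

Under IFR demand and uniform prices, Goldstein Feder and Segev (2023) improved the ratio to $0.226$. They also constructed inventories that serve across demand distributions. Fu et al. (2026) and Feldman, Huang and Zhang (2026) reduced the IFR problem, with general prices, to its single-customer version through a fluid linear program. The latter paper uses the ellipsoid method, estimates of truncated demand, and dependent rounding, and yields about $0.274$ for rank-based choice with uniform prices. Our descriptions of Goldstein Feder and Segev (2023) and Fu et al. (2026) are taken from Feldman et al. (2026) and Sun and Udwani (2026).

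The simplest previous proof that we know of, and the one closest to ours, is due to Sun and Udwani (2026). For uniform prices, they remove the IFR assumption and obtain the ratio $(1-1/e)^2\approx 0.399$. They bound sales by a matching linear program and then combine three theorems:

- the value of this program is submodular in the inventory (Shapley 1962);
- the greedy algorithm approximately maximizes monotone submodular functions (Nemhauser et al. 1978);
- greedy online matching under i.i.d. arrivals recovers a $1-1/e$ fraction of the program's value (Devanur et al. 2019).

When the choice model is given by an oracle, they also use max-flow min-cut duality and submodular function minimization.

### 1.1 Our results

**Uniform prices.** Our algorithm is a deterministic loop that returns an inventory vector and a number $T$. The analysis rests on one two-sided inequality, Lemma 2.3. With capacity $C$ and $m$ customers, its left side shows that our expected sales are at least $C(1-e^{-m/T})$. Its right side shows that no feasible vector has expected sales above $C\min\{1,2m/T\}$. Comparing the two gives the ratio $1-e^{-1/2}$. No surrogate objective is optimized, and no approximation theorem is invoked.

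The algorithm never consults the demand distribution, so the same vector works for every number of customers. It can also be run from an oracle for purchase probabilities. Section 2.3, which the main proof does not need, shows that this vector attains a ratio above $0.432$. To our knowledge, $(1-1/e)^2$ was the best previous guarantee for general rank-based choice with uniform prices.

**General prices.** For positive prices, running the algorithm above each price threshold secures a fraction $(1-e^{-1/2})/(1+\ln(p_{\max}/p_{\min}))$ of the optimal revenue. The IFR assumption is again unnecessary. To pick the threshold deterministically, we only need to evaluate truncated means of the demand. We do not revisit the specialized results of Aouad et al. (2019) for interval and nested lists.

**Origin of the ideas.** The algorithm is not new. It is the sequential election rule of Phragmén (1894), in the version where a party may win several seats (see Brill et al. 2019). Here lists are voters, products are parties, and units are seats. Its description in terms of money appears in Skowron (2018) and Brill et al. (2024). The bookkeeping of payments and leftover money is that of *priceability* (Peters and Skowron 2020).

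Our recursion for unsold stock is of the kind commonly used for greedy allocation under i.i.d. arrivals (Devanur et al. 2019). Our bound on the optimum starts from the capacity-or-coverage bound of Aouad et al. (2019). Like Sun and Udwani (2026), we argue separately for each number of customers. The summation over price thresholds comes from the analysis of revenue-ordered assortments (Berbeglia and Joret 2020; see also Aouad et al. 2018). Our contribution is the observation that the stopping time of Phragmén's rule controls both the consumption process and the optimum.

### 1.2 Problem formulation

**Products and inventories.** There are $n$ products, with prices $0<p_1\le\dots\le p_n$, and an integer capacity $C\ge1$. An inventory vector $U=(u_1,\dots,u_n)\in\mathbb Z_+^n$ is *feasible* if $\sum_i u_i\le C$.

**The consumption process.** A preference list is an ordered, possibly empty, subset of $[n]$. Each customer independently draws a list from a collection $\mathcal L$, in which list $L$ has probability $\theta_L>0$. The number of customers $M$ is random and independent of these draws. In order of arrival, each customer buys one unit of the first product on her list that is in stock, if there is one. Stock is never replenished.

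**Objective.** Let $f_m(U)$ be the expected revenue that $U$ collects from exactly $m$ customers. We seek a feasible vector that maximizes $f(U)=\mathbb E[f_M(U)]$.

**Additional notation.** For $S\subseteq[n]$, let
$$\Theta(S)=\sum_{L\in\mathcal L:\;L\cap S\neq\emptyset}\theta_L .$$
This is the probability that a customer makes a purchase when the set of products in stock is $S$. Products that appear on no list are discarded, so $\Theta(\{i\})>0$ for all $i$.

The choice model may be given explicitly, with rational probabilities, or by a polynomial-time oracle returning the rational number $\Theta(S)$. An oracle for the purchase probabilities of individual products provides $\Theta$ by summation. As in Aouad et al. (2019), polynomial time means polynomial in $C$ and in the size of the input.

## 2 General choice model

We first treat horizontally differentiated products, where $p_1=\dots=p_n=1$. The following theorem is proved in Sections 2.1 and 2.2.

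**Theorem 2.1.** *Under uniform prices and any distribution over preference lists, a deterministic polynomial-time algorithm computes a feasible vector $U$ such that*
$$f_m(U)\ge\bigl(1-e^{-1/2}\bigr)\,f_m(U^*)$$
*for every integer $m\ge0$ and every feasible vector $U^*$. Hence $U$ is a $(1-e^{-1/2})$-approximation for every distribution of $M$.*

Section 2.4 derives the corresponding statement for general prices.

**Theorem 2.2.** *Suppose that $\mathbb E[\min\{M,z\}]$ can be evaluated in polynomial time for rational $z>0$, as is the case when the distribution of $M$ is listed explicitly. Under positive prices and any distribution over preference lists, a deterministic polynomial-time algorithm computes a feasible vector $U$ such that, for every feasible vector $U^*$,*
$$f(U)\ge\frac{1-e^{-1/2}}{1+\ln(p_n/p_1)}\,f(U^*).$$

### 2.1 Algorithm under horizontal differentiation

Give each list $L$ an account, initially empty, that earns money continuously at rate $\theta_L$. The *budget* of a product is the total balance of the lists that contain it. Starting with no inventory, perform the following round $C$ times:

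> Let time run until some product has budget $1$. Stock one unit of that product, and pay for it by emptying the accounts of all lists that contain it.

Ties are broken arbitrarily, and a round may take zero time. Each round ends, because the budget of product $i$ grows at rate $\Theta(\{i\})>0$. The clock is internal to the algorithm and has no relation to customer arrivals.

Let $U=(u_1,\dots,u_n)$ be the resulting vector, and let $T$ be the time at which the last round ends. By construction, every unit costs exactly $1$, and no budget ever exceeds $1$. The lists earn $T$ in total and spend $C$, so $T\ge C\ge1$.

**Running time.** With explicit lists, a round takes $O(n|\mathcal L|)$ arithmetic operations. The algorithm can also be run from $\Theta$ alone. Let $d_r$ be the duration of round $r$, and let $i_r$ be the product it stocks. Money that a list earns in round $r$ is still unspent after round $k\ge r$ exactly when the list avoids $i_r,\dots,i_k$. The budget of product $i$ after round $k$ is therefore
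$$B_{i,k}=\sum_{r=1}^k d_r\Bigl(\Theta(\{i,i_r,\dots,i_k\})-\Theta(\{i_r,\dots,i_k\})\Bigr).$$
The next round has duration $d_{k+1}=\min_i\,(1-B_{i,k})/\Theta(\{i\})$ and stocks a minimizer. Altogether, this takes $O(nC^2)$ oracle calls and arithmetic operations.

The durations solve the nonsingular triangular system $B_{i_k,k-1}+d_k\Theta(\{i_k\})=1$, $k\in[C]$, whose coefficients are values of $\Theta$ or differences of two such values. By Cramer's rule, all numbers involved have polynomial length.

### 2.2 Analysis under horizontal differentiation

**Lemma 2.3.** *For every $S\subseteq[n]$,*
$$\sum_{i\in S}u_i\;\le\;T\cdot\Theta(S)\;\le\;C+|S|.$$

*Proof.* The middle term is the total income of the lists that meet $S$. These lists paid for every stocked unit of a product in $S$, which gives the left inequality. They spent at most $C$. What they still hold is at most the sum of the budgets of the products in $S$, and so at most $|S|$. This gives the right inequality. ∎

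To prove Theorem 2.1, fix the number of customers $m$ and a feasible vector $U^*$.

**Lower bound on our revenue.** Start from $U$. After $k$ customers, let $X_k$ be the number of unsold units and $S_k$ the set of products in stock. By Lemma 2.3,
$$X_k\le\sum_{i\in S_k}u_i\le T\cdot\Theta(S_k).$$
Given the past, the next customer thus buys with probability $\Theta(S_k)\ge X_k/T$. It follows that $\mathbb E[X_{k+1}]\le(1-1/T)\,\mathbb E[X_k]$. Since $X_0=C$,
$$f_m(U)=C-\mathbb E[X_m]\;\ge\;C\bigl(1-(1-1/T)^m\bigr)\;\ge\;C\bigl(1-e^{-m/T}\bigr).\tag{1}$$

**Upper bound on the optimal revenue.** Let $S^*$ be the set of products stocked by $U^*$. Since $|S^*|\le C$, Lemma 2.3 gives $\Theta(S^*)\le2C/T$. At most $C$ units are sold, and a customer can buy only if her list meets $S^*$. Hence
$$f_m(U^*)\;\le\;\min\{C,\;m\,\Theta(S^*)\}\;\le\;C\min\{1,\,2m/T\}.\tag{2}$$

**Conclusion.** The function $1-e^{-x}$ is increasing and concave, and vanishes at $0$. Therefore
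$$1-e^{-x}\ge(1-e^{-a})\min\{1,\,x/a\}\qquad\text{for all }x\ge0,\ a>0.\tag{3}$$
With $x=m/T$ and $a=1/2$, inequalities (1)–(3) give $f_m(U)\ge(1-e^{-1/2})f_m(U^*)$. As $U$ does not depend on $m$, we may average over the distribution of $M$. This proves Theorem 2.1. ∎

### 2.3 Refined performance guarantee

Bound (2) does not use the fact that each particular unit can be sold only once. Taking this into account improves the constant without changing the algorithm. Let $w\approx0.5671$ be the solution of $e^{-w}=w$.

**Proposition 2.4.** *Under uniform prices, the vector $U$ of Section 2.1 satisfies $f_m(U)\ge(1-w)f_m(U^*)$ for every integer $m\ge0$ and every feasible $U^*$. Here $1-w>0.432$.*

*Proof.* Put $x=m/T$ and $y=1-(1-1/T)^m$. By (1), $f_m(U)\ge Cy$ and $y\ge1-e^{-x}$.

Let $b_L\in[0,T\theta_L]$ be the final balance of list $L$. For the analysis only, mark each customer independently, with probability $b_L/(T\theta_L)$ when her list is $L$. Since $\sum_Lb_L=T-C$, a customer is unmarked with probability $C/T$. Unmarked customers therefore buy at most $Cx$ units of $U^*$ in expectation.

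For any product $i$, the probability that a customer is marked and has $i$ on her list is $\sum_{L\ni i}b_L/T\le1/T$. A given unit of $i$ can be sold to a marked customer only if such a customer arrives, which happens with probability at most $y$. Marked customers therefore buy at most $Cy$ units of $U^*$ in expectation. Thus
$$f_m(U^*)\le C\min\{1,\,x+y\}.$$

Now apply (3) with $a=w$. If $x\ge w$, then $y\ge1-w$. If $x<w$, then $wy\ge(1-w)x$, which rearranges to $y\ge(1-w)(x+y)$. In both cases, $Cy\ge(1-w)f_m(U^*)$. ∎

The number $1-w$ also appears in Feldman et al. (2026), as the factor lost by their reduction under IFR demand. For general rank-based choice with uniform prices, their guarantee carries a further factor of $1-1/e$ from the single-customer problem.

### 2.4 Price differentiation

**Algorithm.** For each $j\in[n]$, delete products $1,\dots,j-1$ from all lists and run the algorithm of Section 2.1 on the remaining products. Let $U^j$ and $T_j$ be its output, and put
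$$V_j=C\cdot\mathbb E\bigl[\min\{1,\,2M/T_j\}\bigr]=\frac{2C}{T_j}\,\mathbb E\bigl[\min\{M,\,T_j/2\}\bigr].$$
Return the vector $U^k$, where $k$ maximizes $p_kV_k$.

**Analysis.** The deletion changes neither the consumption of $U^j$ nor the values of $\Theta$ on subsets of $\{j,\dots,n\}$. Every unit of $U^j$ has price at least $p_j$, so (1) and (3) give
$$f(U^j)\ge\bigl(1-e^{-1/2}\bigr)\,p_jV_j.\tag{4}$$

Let $U^*$ be any feasible vector, stocking the set $S^*$. Let $N_j$ be the number of units of products $j,\dots,n$ that it sells. A customer can buy such a unit only if her list meets $S^*\cap\{j,\dots,n\}$. By Lemma 2.3, this has probability at most $2C/T_j$. Also $N_j\le C$, so conditioning on $M$ as in (2) gives $\mathbb E[N_j]\le V_j$. With $p_0=0$, we obtain
$$f(U^*)=\sum_{j=1}^n(p_j-p_{j-1})\,\mathbb E[N_j]\;\le\;p_kV_k\sum_{j=1}^n\frac{p_j-p_{j-1}}{p_j}\;\le\;p_kV_k\Bigl(1+\ln\frac{p_n}{p_1}\Bigr).$$
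The last step uses $1-p_{j-1}/p_j\le\ln(p_j/p_{j-1})$ for $j\ge2$. Together with (4), this proves Theorem 2.2. ∎

The demand distribution is used only to choose $k$. If the numbers $V_j$ can only be estimated within a constant factor, then the chosen $p_kV_k$ is within a constant factor of the maximum. The guarantee therefore remains logarithmic.

## 3 Concluding Remarks

**The role of the IFR assumption.** Let $\Theta^*=\max_{|S|\le C}\Theta(S)$. The benchmark in the original proof is at least $\min\{C,\mathbb E[M]\Theta^*\}$. This can far exceed the optimum when the mean of $M$ comes from rare, very large values, and the IFR assumption excludes such distributions. Ours is based on $\mathbb E[\min\{C,M\Theta^*\}]$, which requires no restriction on $M$.

**The best constant.** Under uniform prices, the single-customer problem contains maximum coverage. Hence no constant ratio above $1-1/e$ is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$ (Feige 1998). We do not know where the best ratio lies between $1-w$ and $1-1/e$, or whether Proposition 2.4 is tight for Phragmén's rule.

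## References

Aouad, A., Farias, V., Levi, R. and Segev, D. (2018), 'The approximability of assortment optimization under ranking preferences', *Operations Research* **66**(6), 1661–1669.

Aouad, A., Levi, R. and Segev, D. (2019), 'Approximation algorithms for dynamic assortment optimization models', *Mathematics of Operations Research* **44**(2), 487–511.

Berbeglia, G. and Joret, G. (2020), 'Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments', *Algorithmica* **82**(4), 681–720.

Brill, M., Freeman, R., Janson, S. and Lackner, M. (2024), 'Phragmén's voting methods and justified representation', *Mathematical Programming* **203**, 47–76.

Brill, M., Gölz, P., Peters, D., Schmidt-Kraepelin, U. and Wilker, K. (2019), 'Approval-based apportionment', arXiv:1911.08365.

Devanur, N. R., Jain, K., Sivan, B. and Wilkens, C. A. (2019), 'Near optimal online algorithms and fast approximation algorithms for resource allocation problems', *Journal of the ACM* **66**(1).

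Feige, U. (1998), 'A threshold of $\ln n$ for approximating set cover', *Journal of the ACM* **45**(4), 634–652.

Feldman, J., Huang, Y. and Zhang, H. (2026), 'Inventory and assortment optimization under general choice: A unified approximation framework', arXiv:2611.05708.

Fu et al. (2026), as cited in Feldman et al. (2026) and Sun and Udwani (2026).

Goldstein Feder and Segev (2023), as cited in Feldman et al. (2026) and Sun and Udwani (2026).

Nemhauser, G., Wolsey, L. and Fisher, M. (1978), 'An analysis of approximations for maximizing submodular set functions—I', *Mathematical Programming* **14**(1), 265–294.

Peters, D. and Skowron, P. (2020), 'Proportionality and the limits of welfarism', *Proceedings of the 21st ACM Conference on Economics and Computation*.

Phragmén, E. (1894), 'Sur une méthode nouvelle pour réaliser, dans les élections, la représentation proportionnelle des partis', *Öfversigt af Kongliga Vetenskaps-Akademiens Förhandlingar* **51**(3), 133–137.

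Shapley, L. S. (1962), 'Complements and substitutes in the optimal assignment problem', *Naval Research Logistics Quarterly* **9**(1), 45–48.

Skowron, P. (2018), 'Proportionality degree of multiwinner rules', arXiv:1810.08799.

Sun, S. and Udwani, R. (2026), 'Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting', arXiv:2611.18421.
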